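# Differential stability of optimization problems under inclusion constraints: from convex problems to problems with a convex model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen obtained exact formulas for the subdifferential and the singular subdifferential of the optimal value function of a jointly convex parametric problem in Hausdorff locally convex spaces. We replace joint convexity by two weaker hypotheses at the reference solution: the problem has a convex model of order $r>1$, and it satisfies a descent condition of the same order. If the model meets one of their regularity conditions, both formulas remain exact for the Dini subdifferentials of the optimal value function. For a convex constraint map, this covers weakly convex objectives that are uniformly strongly convex in the decision variable, however small the modulus. For lower semicontinuous problems in Banach spaces, the descent condition follows from a uniform Łojasiewicz inequality with exponent $1-1/r$, and this exponent is sharp. Under further assumptions we also compute the Mordukhovich and Clarke subdifferentials.

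**Keywords:** inclusion constraint; optimal value function; subdifferential; singular subdifferential; weak convexity; Łojasiewicz inequality

**AMS Subject Classifications:** 49J52; 49J53; 90C26; 90C31

## 1. Introduction

The subgradients of an optimal value function can usually be estimated from above by the multipliers at a solution. The reverse inclusion is more delicate. A multiplier carries first-order information at one point, whereas the solutions of perturbed problems may move much faster than the parameter.

Mordukhovich, Nam and Yen [1] obtained equality by assuming an upper Lipschitzian selection of the solution map. An and Yen [2] showed that no such assumption is needed if the data are jointly convex in the parameter and the decision variable. Later work [3–7] weakened or removed their regularity conditions and allowed empty solution sets, but kept joint convexity.

This paper weakens the convexity assumption itself. The data need only agree with convex data up to an error of order $r>1$ at one solution. In return we impose a descent condition, which is automatic in the convex case. The main result, Theorem 4.1, therefore contains [2, Theorem 4.2].

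The essential case is the critical one, where solutions are only known to move by $O(t^{1/r})$ when the parameter moves by $t$. The model error is then of order $t$ and can change the derivative (Example 3.1). We prove that a Łojasiewicz inequality, or convexity in the decision variable, excludes this without any smallness assumption on the constants.

Section 2 introduces the hypotheses, and Section 3 recalls two known formulas. The main theorem and its sharpness are treated in Section 4, and functional constraints in Section 5. Section 6 discusses related work.

## 2. Preliminaries

Unless stated otherwise, $X$ and $Y$ are real Hausdorff locally convex spaces.

### 2.1. Normal cones, subdifferentials and coderivatives

The *contingent cone* $T(\bar z;\Omega)$ consists of the vectors $w$ for which there are nets $t_i\to0^+$ and $w_i\to w$ with $\bar z+t_iw_i\in\Omega$. Its negative polar is denoted by $N(\bar z;\Omega)$. For a function $\varphi$ finite at $\bar z$ and a map $G:X\rightrightarrows Y$ with $\bar z\in\operatorname{gph}G$, put

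$$\begin{aligned}
\partial\varphi(\bar z)&=\{z^*\mid (z^*,-1)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)\},\\
\partial^\infty\varphi(\bar z)&=\{z^*\mid (z^*,0)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)\},\\
D^*G(\bar z)(y^*)&=\{x^*\mid (x^*,-y^*)\in N(\bar z;\operatorname{gph}G)\}.
\end{aligned}$$

For convex data these are the objects of convex analysis. In finite dimensions they are the Fréchet objects of [8].

### 2.2. Optimal value function

Given $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ and $G:X\rightrightarrows Y$, let

$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad M(x)=\{y\in G(x)\mid\varphi(x,y)=\mu(x)\}.$$

We write $f_x(y)=\varphi(x,y)$ for $y\in G(x)$ and $f_x(y)=+\infty$ otherwise, and call $f_x(y)-\mu(x)$ the *gap* at $(x,y)$. Throughout, $\bar z=(\bar x,\bar y)$, where $\bar y\in M(\bar x)$ and $\bar\mu:=\mu(\bar x)$ is finite.

Set $\mu'_-(\bar x;d)=\liminf_{t\downarrow0}(\mu(\bar x+td)-\bar\mu)/t$, and write $\mu'(\bar x;d)$ if the limit exists in $[-\infty,+\infty]$. The *Dini subdifferential* and its singular counterpart are

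$$\begin{aligned}
\partial_D\mu(\bar x)&=\{x^*\in X^*\mid\langle x^*,d\rangle\le\mu'_-(\bar x;d)\ \text{for all }d\},\\
\partial_D^\infty\mu(\bar x)&=\{x^*\in X^*\mid\langle x^*,d\rangle\le0\ \text{whenever }\mu'_-(\bar x;d)<+\infty\}.
\end{aligned}$$

If $\mu$ is convex, its difference quotients are monotone, so these sets equal $\partial\mu(\bar x)$ and $\partial^\infty\mu(\bar x)=N(\bar x;\operatorname{dom}\mu)$.

### 2.3. Convex models

Fix $r>1$ and continuous seminorms $p$ on $X$ and $q$ on $Y$, which may be zero. Put

$$\varrho(x,y)=p(x-\bar x)+q(y-\bar y).$$

The following notion adapts the Taylor-like models of Drusvyatskiy, Ioffe and Lewis [9].

**Definition 2.1.** Let $\varphi_0$ be a proper convex function, $G_0$ a map with convex graph, and $\mu_0$ their optimal value function. The pair $(\varphi_0,G_0)$ is a *convex model of order $r$ at $\bar z$* if there are $C,\varepsilon>0$ and a bounded set $B\subset Y$ containing $0$ such that, for all $z=(x,y)$ with $\varrho(z)<\varepsilon$:

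- **(M1)** $\varphi_0(z)-C\varrho(z)^r\le\varphi(z)\le\varphi_0(z)+C\varrho(z)^r$;
- **(M2)** if $y$ lies in one of the sets $G(x)$, $G_0(x)$, then $y+\varrho(z)^rB$ meets the other;
- **(M3)** $\varphi_0(x,y+\varrho(z)^rb)\le\varphi_0(z)+C\varrho(z)^r$ for all $b\in B$;
- **(M4)** if $x\in\operatorname{dom}\mu$, then $x\in\operatorname{dom}\mu_0$.

If $G=G_0$ and $\operatorname{dom}\varphi=\operatorname{dom}\varphi_0$, then (M2)–(M4) hold with $B=\{0\}$.

**Lemma 2.1.** *Let $(\varphi_0,G_0)$ be a convex model of order $r$ at $\bar z$. There is $C_1>0$ such that, for $z=(x,y)$ with $\varrho(z)$ small enough:*

(i) *if $y\in G(x)$, then $\mu_0(x)\le\varphi(z)+C_1\varrho(z)^r$;*

(ii) *if $y\in G_0(x)$, then some $u\in G(x)$ satisfies $\varrho(x,u)\le2\varrho(z)$ and $\varphi(x,u)\le\varphi_0(z)+C_1\varrho(z)^r$.*

*Moreover:*

(iii) *$\bar y\in G_0(\bar x)$ and $\varphi_0(\bar z)=\mu_0(\bar x)=\bar\mu$;*

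(iv) *$\partial\varphi(\bar z)=\partial\varphi_0(\bar z)$, $\partial^\infty\varphi(\bar z)=\partial^\infty\varphi_0(\bar z)$ and $D^*G(\bar z)=D^*G_0(\bar z)$.*

*Proof.* Take $C_1=(1+2^r)C$. Assertion (i) follows from (M2), (M3) and (M1).

For (ii), choose $u=y+\varrho(z)^rb\in G(x)$ by (M2). Since $q$ is bounded on $B$, we have $\varrho(x,u)\le2\varrho(z)$ for small $\varrho(z)$. Apply (M1) at $(x,u)$ and then (M3).

As $\varrho(\bar z)=0$, we have $\bar y\in G_0(\bar x)$ and $\varphi_0(\bar z)=\bar\mu$. Suppose that $y\in G_0(\bar x)$ and $\varphi_0(\bar x,y)=\bar\mu-a$ with $a>0$. Convexity and (ii), applied at $\bar y+t(y-\bar y)$, give $\bar\mu\le\bar\mu-at+O(t^r)$, which is impossible. This proves (iii).

Finally, $t_i\to0^+$ and $w_i\to w$ imply $\varrho(\bar z+t_iw_i)^r/t_i\to0$. By (M1), the two epigraphs have the same contingent cone at $(\bar z,\bar\mu)$. By (M2) and the boundedness of $B$, the two graphs have the same contingent cone at $\bar z$. This gives (iv). □

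### 2.4. The descent condition

**Definition 2.2.** The *descent condition of order $r$* holds at $\bar z$ if there are $c,\varepsilon>0$ such that, whenever

$$\varrho(x,y)<\varepsilon,\quad f_x(y)<\bar\mu+\varepsilon,\quad 0<2\delta\le\Delta<\min\{\varepsilon,\,f_x(y)-\mu(x)\},\tag{2.1}$$

some $y'$ satisfies $f_x(y')\le f_x(y)-\delta$ and

$$q(y'-y)\le c\,\varrho(x,y)+c\,\frac{\delta}{\Delta}\big(\Delta+p(x-\bar x)\big)^{1/r}.\tag{2.2}$$

When $X,Y$ are Banach spaces with norms $p,q$, the *uniform Łojasiewicz inequality with exponent* $\theta\in(0,1)$ means that, for some $c_0,\varepsilon_0>0$,

$$\big(f_x(y)-\mu(x)\big)^\theta\le c_0|\nabla f_x|(y)\quad\text{if }\varrho(x,y)<\varepsilon_0\text{ and }f_x(y)<\bar\mu+\varepsilon_0.\tag{2.3}$$

Here $|\nabla f|(y)=\limsup_{u\to y}\max\{f(y)-f(u),0\}/\|u-y\|$ is the strong slope. For $\theta=1/2$, (2.3) is the Polyak–Łojasiewicz inequality. The next lemma is the standard passage from slopes to distances between sublevel sets; compare [10].

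**Lemma 2.2.** *Let $X,Y$ be Banach spaces with norms $p,q$, let each $f_x$ be lower semicontinuous, and let (2.3) hold. If $\varepsilon$ is small enough, then under (2.1) there is $y'$ with*

$$f_x(y')\le f_x(y)-\delta,\qquad\|y'-y\|\le4c_0\,\delta\Delta^{-\theta}.$$

*Proof.* Put $\sigma=(\Delta/2)^\theta/(2c_0)$ and $F=\max\{f_x,f_x(y)-\delta\}$. Ekeland's principle gives a minimizer $y'$ of $F+\sigma\|\cdot-y'\|$ with $F(y')+\sigma\|y'-y\|\le F(y)$. Hence

$$\|y'-y\|\le\delta/\sigma\le4c_0\delta\Delta^{-\theta}\le2c_0\varepsilon^{1-\theta},$$

and (2.3) applies at $(x,y')$ if $\varepsilon$ is small.

Suppose that $f_x(y')>f_x(y)-\delta$. Then $F=f_x$ near $y'$, so $|\nabla f_x|(y')\le\sigma$. But the gap at $(x,y')$ exceeds $\Delta/2$, so (2.3) gives $|\nabla f_x|(y')\ge2\sigma$, a contradiction. □

**Proposition 2.1.** *The descent condition of order $r$ holds in each of the following cases. In (ii)–(iv), $x$ ranges over the points of $\operatorname{dom}\mu$ with $p(x-\bar x)$ small, and $\ell,\gamma>0$ are constants.*

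(i) *$q=0$.*

(ii) *There is $h(x)\in M(x)$ with $q(h(x)-\bar y)\le\ell p(x-\bar x)$.*

(iii) *Each $f_x$ is convex, and there is $h(x)\in M(x)$ with $q(h(x)-\bar y)\le\ell p(x-\bar x)^{1/r}$.*

(iv) *$r=2$ and, for all $y,u\in Y$ and $\lambda\in(0,1)$,*

$$f_x((1-\lambda)y+\lambda u)\le(1-\lambda)f_x(y)+\lambda f_x(u)-\gamma\lambda(1-\lambda)q(u-y)^2.\tag{2.4}$$

(v) *The assumptions of Lemma 2.2 hold with $\theta\le1-1/r$.*

*Proof.* In case (i), use the definition of $\mu(x)$. In case (ii), take $y'=h(x)$. In case (iii), take $y'=y+(\delta/\Delta)(h(x)-y)$.

In case (iv), choose $u$ with $f_x(u)\le f_x(y)-\Delta$. Put $s=q(u-y)$ and $\lambda=\delta/(\Delta+\gamma s^2/2)\le1/2$. By (2.4), the point $y'=y+\lambda(u-y)$ satisfies $f_x(y')\le f_x(y)-\delta$. Also $q(y'-y)=\lambda s\le\delta/\sqrt{2\gamma\Delta}$.

Case (v) follows from Lemma 2.2, since $\Delta^{-\theta}\le\Delta^{1/r-1}$ for $\Delta\le1$. □

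## 3. Motivational results

The sets that should represent the two subdifferentials of $\mu$ are

$$\mathcal S(\bar z)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar z)}\{x^*+D^*G(\bar z)(y^*)\},\qquad
\mathcal S^\infty(\bar z)=\bigcup_{(x^*,y^*)\in\partial^\infty\varphi(\bar z)}\{x^*+D^*G(\bar z)(y^*)\}.$$

**Theorem 3.1** (See [2, Theorem 4.2]). *Let $\varphi$ be proper and convex, and let $\operatorname{gph}G$ be convex. Assume one of the conditions*

(a) *$\operatorname{int}(\operatorname{gph}G)\cap\operatorname{dom}\varphi\ne\emptyset$;*

(b) *$\varphi$ is finite and continuous at some point of $\operatorname{gph}G$.*

*Then $\partial\mu(\bar x)=\mathcal S(\bar z)$ and $\partial^\infty\mu(\bar x)=\mathcal S^\infty(\bar z)$.*

**Theorem 3.2** (See [1, Theorem 2]). *Let $X,Y$ be Banach spaces and let $\varphi$ be Fréchet differentiable at $\bar z$. Suppose that, for some $\ell$ and all $x\in\operatorname{dom}G$ near $\bar x$, there is $h(x)\in M(x)$ with $\|h(x)-\bar y\|\le\ell\|x-\bar x\|$. Then the first formula of Theorem 3.1 holds with Fréchet subdifferentials and coderivatives.*

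A convex model alone does not give these formulas. The following square-root effect goes back to Gauvin and Tolle [11].

**Example 3.1.** Let $X=Y=\mathbb R$ and $\varphi(x,y)=-y^2$. Let $G(x)=[0,\sqrt x]$ for $x\ge0$ and $G(x)=\emptyset$ otherwise. The pair $(0,G)$ is a convex model of order $2$ at the origin, and it satisfies (a) and (b). Since $\mu(x)=-x$ for $x\ge0$,

$$\partial_D\mu(0)=(-\infty,-1]\ne(-\infty,0]=\mathcal S(0,0).$$

Yet the solution $\sqrt x$ is Hölder continuous of order $1/2$. Uniform quadratic growth also holds, because $f_x(y)-\mu(x)\ge(y-\sqrt x)^2$.

## 4. Differential stability without joint convexity

The next lemma is the main step. Its proof exploits a difference of scales: a descent of size $\eta t$ produces a model error of order $\eta^rt$ only.

**Lemma 4.1.** *Assume a convex model and the descent condition, both of order $r$ at $\bar z$. Let $t_k\downarrow0$, $p(x_k-\bar x)\le at_k$, and $\alpha\in\mathbb R$. Suppose that*

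(i) *$\mu_0(x_k)\ge\bar\mu+\alpha t_k-o(t_k)$;*

(ii) *for each $\eta>0$ there are points $y_k\in G_0(x_k)$, for large $k$, with $q(y_k-\bar y)=O(t_k)$ and $\varphi_0(x_k,y_k)\le\bar\mu+(\alpha+\eta)t_k$. The constant in $O(t_k)$ may depend on $\eta$.*

*Then $\mu(x_k)=\bar\mu+\alpha t_k+o(t_k)$.*

*Proof.* We may assume that $\bar\mu=0$. For fixed $\eta>0$, Lemma 2.1(i) and (ii) provide $u_k\in G(x_k)$ with $\varrho(x_k,u_k)=O(t_k)$ and

$$\alpha t_k-o(t_k)\le\varphi(x_k,u_k)\le(\alpha+\eta)t_k+o(t_k).\tag{4.1}$$

As $\eta$ is arbitrary, $\limsup_k\mu(x_k)/t_k\le\alpha$.

If the conclusion fails, then $\mu(x_k)<(\alpha-2\gamma)t_k$ along a subsequence, for some $\gamma>0$. Fix $\eta\in(0,\gamma/4]$ and the corresponding points $u_k$. By (4.1), condition (2.1) holds at $(x_k,u_k)$ for large $k$, with $\Delta=\gamma t_k$ and $\delta=2\eta t_k$. The descent condition gives $v_k\in G(x_k)$ such that

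$$\varphi(x_k,v_k)\le(\alpha-\eta)t_k+o(t_k),\qquad
\varrho(x_k,v_k)\le O(t_k)+\frac{2c\eta}{\gamma}\big((\gamma+a)t_k\big)^{1/r}.$$

In particular $\varrho(x_k,v_k)\to0$. Assumption (i) and Lemma 2.1(i) now yield

$$\alpha t_k-o(t_k)\le\mu_0(x_k)\le(\alpha-\eta)t_k+C_1\Big(\frac{2c\eta}{\gamma}\Big)^r(\gamma+a)t_k+o(t_k).$$

Dividing by $t_k$ and passing to the limit, we get

$$\eta\le C_1(2c/\gamma)^r(\gamma+a)\,\eta^r.$$

The coefficient of $\eta^r$ does not depend on $\eta$. Since $r>1$, the inequality is false for small $\eta$. □

**Theorem 4.1.** *Let $X,Y$ be Hausdorff locally convex spaces, let $\mu(\bar x)$ be finite, and let $\bar y\in M(\bar x)$. Suppose that, for some $r>1$ and some continuous seminorms $p,q$:*

1. *the problem has a convex model $(\varphi_0,G_0)$ of order $r$ at $\bar z$, and this model satisfies (a) or (b);*
2. *the descent condition of order $r$ holds at $\bar z$.*

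*Then $\mu'(\bar x;d)$ exists and equals $\mu_0'(\bar x;d)$ for every $d\in X$, and*

$$\partial_D\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\},\tag{4.2}$$

$$\partial_D^\infty\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial^\infty\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\}.\tag{4.3}$$

*Proof.* The function $\mu_0$ is convex, and $\mu_0(\bar x)=\bar\mu$ by Lemma 2.1(iii). Put

$$\nu(d):=\mu_0'(\bar x;d)=\inf_{t>0}\frac{\mu_0(\bar x+td)-\bar\mu}{t}.$$

If $\beta\in\mathbb R$ and $\beta>\nu(d)$, there are $v\in Y$ and $\tau>0$ with

$$\bar y+tv\in G_0(\bar x+td),\qquad\varphi_0(\bar x+td,\bar y+tv)\le\bar\mu+\beta t\qquad(0\le t\le\tau).\tag{4.4}$$

Indeed, the definition of $\nu$ gives this for $t=\tau$, and convexity gives it for smaller $t$. We distinguish three cases.

If $\nu(d)$ is finite, take any $t_k\downarrow0$ and apply Lemma 4.1 with $x_k=\bar x+t_kd$ and $\alpha=\nu(d)$. Its assumption (i) follows from the definition of $\nu$, and (ii) from (4.4).

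If $\nu(d)=-\infty$, then (4.4) and Lemma 2.1(ii) give $\mu(\bar x+td)\le\bar\mu+\beta t+O(t^r)$ for every real $\beta$.

If $\nu(d)=+\infty$, then $\bar x+td\notin\operatorname{dom}\mu_0$ for all $t>0$. By (M4), $\mu(\bar x+td)=+\infty$ for small $t>0$.

In each case $\mu'(\bar x;d)=\nu(d)$. Consequently $\partial_D\mu(\bar x)=\partial\mu_0(\bar x)$ and $\partial_D^\infty\mu(\bar x)=\partial^\infty\mu_0(\bar x)$. By Lemma 2.1(iii), Theorem 3.1 applies to the model at $\bar z$. Lemma 2.1(iv) turns its conclusions into (4.2) and (4.3). □

Theorem 3.1 is the case $p=q=0$ with $(\varphi_0,G_0)=(\varphi,G)$. Conditions (a) and (b) enter only in the last paragraph of the proof, so any other condition ensuring the two formulas for the convex model may replace them.

**Corollary 4.1.** *Let $\operatorname{gph}G$ be convex, and let $(\varphi,G)$ satisfy (a) or (b). Suppose that $\varphi+Q$ is convex for a continuous quadratic form $Q$ with $|Q(x,y)|\le(p(x)+q(y))^2$. Suppose also that (2.4) holds for all $x$, with some $\gamma>0$. Then (4.2) and (4.3) hold whenever $\mu(\bar x)$ is finite and $\bar y\in M(\bar x)$.*

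*Proof.* The function $\varphi_0=\varphi+Q(\cdot-\bar z)$ differs from $\varphi+Q$ by a continuous affine function. Hence $(\varphi_0,G)$ is a convex model of order $2$ satisfying (a) or (b). Apply Proposition 2.1(iv) and Theorem 4.1. □

For weakly convex objectives in finite dimensions, the formulas also give the limiting subdifferentials, even at boundary points of $\operatorname{dom}\mu$.

**Theorem 4.2.** *Let $X,Y$ be Euclidean spaces with norms $p,q$. Let $\operatorname{gph}G$ be closed and convex, and let $\varphi$ be lower semicontinuous with $\varphi+\kappa\|\cdot\|^2$ convex for some $\kappa\ge0$. Assume (a) or (b). Let $\bar x\in\operatorname{dom}\mu$ with $G(\bar x)$ bounded, and let the descent condition of order $2$ hold at every point of $\{\bar x\}\times M(\bar x)$.*

*Then, for every $\bar y\in M(\bar x)$, the Fréchet and Mordukhovich subdifferentials of $\mu$ at $\bar x$ equal $\mathcal S(\bar z)$. The corresponding singular subdifferentials equal $\mathcal S^\infty(\bar z)$.*

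*Proof.* Since $G(\bar x)$ is bounded, $\operatorname{gph}G$ has no nonzero recession direction $(0,v)$. Hence $G$ is bounded on bounded sets. It follows that $\mu$ is lower semicontinuous and that $M(x)\ne\emptyset$ on $\operatorname{dom}\mu$. We shall use the inequality

$$\varphi((1-\lambda)z+\lambda z')\le(1-\lambda)\varphi(z)+\lambda\big(\varphi(z')+\kappa\|z-z'\|^2\big),\qquad0<\lambda<1.\tag{4.5}$$

Fix $\bar y\in M(\bar x)$ and take the model $\varphi_0=\varphi+\kappa\|\cdot-\bar z\|^2$, $G_0=G$. Let $\nu$ be as above, and put $D=\operatorname{dom}\nu=\mathbb R_+(\operatorname{dom}\mu-\bar x)$. We claim that

$$T((\bar x,\bar\mu);\operatorname{epi}\mu)=\operatorname{cl}(\operatorname{epi}\nu).\tag{4.6}$$

Theorem 4.1 gives "$\supset$". Conversely, let $(d,\beta)$ belong to the left-hand side. There are $t_k\downarrow0$, $d_k\to d$ and a bounded sequence $z_k=(\bar x+t_kd_k,y_k)\in\operatorname{gph}G$ with $\varphi(z_k)\le\bar\mu+\beta t_k+o(t_k)$.

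Choose $z^0=(\bar x+d^0,y^0)\in\operatorname{gph}G\cap\operatorname{dom}\varphi$ with $d^0\in\operatorname{ri}D$, and fix $s>0$. The first component of $(1-st_k)z_k+st_kz^0$ is $x_k'=\bar x+t_kd_k'$, where $d_k'\in D$ for large $k$ and $d_k'\to d+sd^0\in\operatorname{ri}D$. By (4.5),

$$\mu(x_k')\le\bar\mu+(\beta+C_2s)t_k+o(t_k),$$

with $C_2$ independent of $s$.

We show that $\alpha:=\nu(d+sd^0)\le\beta+C_2s$. We may assume that $\alpha$ is finite. Then $\nu$ is finite and continuous on $\operatorname{ri}D$, which gives assumption (i) of Lemma 4.1 for $x_k'$.

Given $\eta>0$, choose finitely many $e_j\in D$ with $\nu(e_j)<\alpha+\eta$ whose convex hull is a neighborhood of $d+sd^0$ in $D$. Take $v_j$ from (4.4) for $e_j$ and $\alpha+\eta$. For large $k$, write $d_k'$ as a convex combination $\sum_j\lambda_{kj}e_j$. The points $\bar y+t_k\sum_j\lambda_{kj}v_j$ satisfy assumption (ii). Lemma 4.1 now yields $\alpha\le\beta+C_2s$, and letting $s\downarrow0$ proves (4.6).

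By (4.6), the Fréchet normal cone to $\operatorname{epi}\mu$ at $(\bar x,\bar\mu)$ equals $N((\bar x,\bar\mu);\operatorname{epi}\mu_0)$, for every choice of $\bar y\in M(\bar x)$. Theorem 3.1 and Lemma 2.1(iv) give the Fréchet formulas.

It remains to show that every limiting normal is a Fréchet normal. Let $(x_k^*,-\beta_k)\to(x^*,-\beta)$, where $(x_k^*,-\beta_k)$ is a Fréchet normal to $\operatorname{epi}\mu$ at $(x_k,\alpha_k)\to(\bar x,\bar\mu)$. Then $\beta\ge0$. Choose $y_k\in M(x_k)$. Along a subsequence, $z_k=(x_k,y_k)\to\tilde z=(\bar x,\tilde y)$ with $\tilde y\in M(\bar x)$.

For $z=(x,y)\in\operatorname{gph}G\cap\operatorname{dom}\varphi$, inequality (4.5) shows that $(x-x_k,\ \varphi(z)+\kappa\|z-z_k\|^2-\alpha_k)$ is tangent to $\operatorname{epi}\mu$ at $(x_k,\alpha_k)$. Pairing it with the normal and passing to the limit, we obtain

$$\langle x^*,x-\bar x\rangle\le\beta\big(\varphi(z)+\kappa\|z-\tilde z\|^2-\bar\mu\big).$$

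Thus $(x^*,-\beta)$ is normal to $\operatorname{epi}\mu_0$ for the model at $\tilde z$, so it is a Fréchet normal to $\operatorname{epi}\mu$. □

**Example 4.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$ and $\operatorname{gph}G=[0,1]\times[0,2]\times[-1,1]$. Put

$$\varphi(x,y)=x^{4/3}-4x^{2/3}y_1+y_1^2+\frac{y_2^2}{x}-\frac{y_2^2}{2}\qquad(x\ge0,\ y_1\ge0),$$

and $\varphi=+\infty$ elsewhere. Here $y_2^2/0$ means $0$ if $y_2=0$ and $+\infty$ otherwise. The function $\varphi+7\|y\|^2$ is convex, (2.4) holds with $\gamma=1/2$, and (a) is satisfied. At $\bar z=0$,

$$\partial\varphi(0)=\{(x^*,y^*)\mid x^*+(y_2^*)^2/4\le0,\ y_1^*\le0\},\qquad
\partial^\infty\varphi(0)=N(0;\operatorname{gph}G)=\mathbb R_-^2\times\{0\}.$$

Theorem 4.2 gives $(-\infty,0]$ for both subdifferentials. This agrees with $\mu(x)=-3x^{4/3}$ on $[0,1]$.

Here $\mu$ is not even weakly convex, and $M(x)=\{(2x^{2/3},0)\}$ has no upper Lipschitzian selection. Moreover, $\varphi(x/2,0,s/2)-\frac12\varphi(x,0,s)\to s^2/8$ as $x\downarrow0$. So adding a continuous function of $x$ cannot make $\varphi$ convex near the origin.

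The remaining results of this section concern sharpness. First, the power $u^{1-1/r}$ in Proposition 2.1(v) cannot be replaced by any nondecreasing function of smaller order.

**Proposition 4.1.** *Let $r>1$ and $\theta=1-1/r$. Let $\chi:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\chi(u)=o(u^\theta)$ as $u\downarrow0$. There is a problem on $\mathbb R\times\mathbb R$, with $\varphi$ lower semicontinuous and $\operatorname{gph}G$ closed and convex, that has the following properties at $\bar z=0$:*

- *it has a convex model of order $r$ satisfying (a) and (b);*
- *$\chi(f_x(y)-\mu(x))\le|\nabla f_x|(y)$ at all feasible points near $\bar z$;*
- *formula (4.2) fails.*

*Proof.* Choose $x_k\downarrow0$ in $(0,1]$ such that $\chi(2x_k)\le b_k:=2^{-k(r-1)}x_k^\theta$. Let $G(x)=[0,x^{1/r}]$ for $x\ge0$ and $G(x)=\emptyset$ otherwise. Put

$$\varphi_0(x,y)=\sum_{k\ge1}\max\{2^{-kr}x-b_ky,\,0\}.$$

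This function is finite, sublinear, nonnegative and nonincreasing in $y$. Also $\varphi_0(x,0)\le x$ for $x\ge0$.

Let $\xi(x)$ be the unique minimizer of $\varphi_0(x,\cdot)+|\cdot|^r$. Then $\xi$ is continuous and nonnegative, and $\xi(x)\in G(x)$ for $x\ge0$. With $S=\{0,x_1,x_2,\dots\}$, define

$$\varphi(x,y)=\begin{cases}\varphi_0(x,y)-|y|^r,&x\in S,\\ \varphi_0(x,\min\{y,\xi(x)\}),&x\notin S.\end{cases}$$

Both expressions are continuous, and the smaller is used on a closed set, so $\varphi$ is lower semicontinuous. The minimality of $\xi(x)$ gives $|\varphi-\varphi_0|\le|y|^r$. Thus $(\varphi_0,G)$ is the required model.

Since $\chi(0)=0$, it suffices to check the slope inequality at nonoptimal points. Let $x\notin S$ and $0\le y<\xi(x)$, and let $-s$ be the right derivative of $\varphi_0(x,\cdot)$ at $y$. Convexity and the minimality of $\xi(x)$ give $s\ge\xi(x)^{r-1}$. So the gap is at most $s\,\xi(x)\le s^{1/\theta}$. It is also at most $x$, and the inequality follows for small $x$.

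For $x=x_k$, the solution is $x_k^{1/r}$ and the gap is at most $2x_k$. If $y<2^{-k}x_k^{1/r}$, the $k$th term of $\varphi_0$ contributes the slope $b_k$. Otherwise the term $-y^r$ contributes $ry^{r-1}\ge b_k$. Hence the slope is at least $\chi(2x_k)$.

Finally, $\mu(x_k)/x_k=\varphi_0(1,x_k^{-\theta})-1\to-1$, so $0\notin\partial_D\mu(0)$. But $\varphi_0\ge0$ gives $0\in\partial\varphi_0(0)=\partial\varphi(0)$, and therefore $0\in\mathcal S(0)$. □

**Example 4.2.** For $r=2$, the Hölder exponent in Proposition 2.1(iii) is also sharp. Let $1/2<\beta<1$. Put $\varphi(x,y)=x^{2\beta}-x^\beta y$ on $\mathbb R_+^2$ and $\varphi=+\infty$ elsewhere. Let $G(x)=[0,x^{1-\beta}]$ for $x\ge0$ and $G(x)=\emptyset$ otherwise.

The Hessian shows that $\varphi+\kappa y^2$ is convex if $4\kappa(2\beta-1)\ge\beta$. Condition (a) holds, each $f_x$ is convex, and $M(x)=\{x^{1-\beta}\}$. Since $\mu(x)=x^{2\beta}-x$, we have $0\in\mathcal S(0)\setminus\partial_D\mu(0)$.

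**Example 4.3.** In infinite dimensions, $\partial_D\mu$ cannot be replaced in (4.2) by $\partial\mu$ or by the Fréchet subdifferential. Let $X=Y=\ell_2$, $G\equiv Y$ and $Ax=(kx_k)_k$. Put $\varphi(x,y)=\|Ax-2y\|^2-3\|y\|^2$ if $Ax\in\ell_2$, and $\varphi=+\infty$ otherwise.

Corollary 4.1 applies, $\mu(x)=-3\|Ax\|^2$ on its domain, and $\mathcal S(0)=\{0\}$. For $t_k=1/k$ and $d_k=e_k/\sqrt k\to0$ we have $\mu(t_kd_k)/t_k=-3$. Hence $\partial\mu(0)$ and the Fréchet subdifferential are both empty.

## 5. Programming problems under functional constraints

Let $X,Y,E$ be Banach spaces, with $p,q$ the norms of $X,Y$. Let $K\subset E$ be closed and convex, and let

$$G(x)=\{y\mid g(x,y)\in K\}.$$

We assume that $\varphi:X\times Y\to\mathbb R$ and $g:X\times Y\to E$ are continuous and have Lipschitz continuous derivatives near $\bar z$. No convexity is required of them. We also assume Robinson's condition

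$$0\in\operatorname{int}\big(g(\bar z)+g_y'(\bar z)Y-K\big).\tag{5.1}$$

By Robinson's stability theorem (see [12, Theorem 2.87]), there is $L>0$ with

$$\operatorname{dist}(y,G(x))\le L\operatorname{dist}(g(x,y),K)\quad\text{for }(x,y)\text{ near }\bar z.\tag{5.2}$$

Let $\Lambda=\{\lambda\in N(g(\bar z);K)\mid\varphi_y'(\bar z)+\lambda\circ g_y'(\bar z)=0\}$ be the set of Lagrange multipliers.

**Theorem 5.1.** *In this setting, suppose that (2.3) holds and that either*

(a1) *$\theta\le1/2$; or*

(b1) *$E$ is finite-dimensional, $K$ is polyhedral, and $\theta\in(0,1)$ is arbitrary.*

*Then $\mu$ is Lipschitz continuous near $\bar x$ and Clarke regular at $\bar x$. Its Clarke subdifferential is*

$$\partial_C\mu(\bar x)=\partial_D\mu(\bar x)=\{\varphi_x'(\bar z)+\lambda\circ g_x'(\bar z)\mid\lambda\in\Lambda\}.\tag{5.3}$$

*Proof.* *Step 1: the model.* Let $\varphi_0,g_0$ be the linearizations of $\varphi,g$ at $\bar z$, and let $G_0(x)=\{y\mid g_0(x,y)\in K\}$. Estimate (5.2) also holds for $g_0$ and $G_0$. Together with Taylor's formula, the two estimates show that $(\varphi_0,G_0)$ is a convex model of order $2$, with $B$ a large ball. It satisfies (b).

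Under (5.1), the convex chain rule [13, Theorem 2.8.3] gives

$$N(\bar z;\operatorname{gph}G_0)=\{\lambda\circ g'(\bar z)\mid\lambda\in N(g(\bar z);K)\}.$$

By Theorem 3.1, $\partial\mu_0(\bar x)$ is therefore the last set in (5.3). It remains to prove the Lipschitz property and the equalities $\mu'(\bar x;\cdot)=\mu^\circ(\bar x;\cdot)=\nu$, where $\nu=\mu_0'(\bar x;\cdot)$ and $\mu^\circ$ is Clarke's directional derivative.

*Step 2: the directional derivative.* In case (a1), use Proposition 2.1(v) and Theorem 4.1. In case (b1),

$$\nu(d)=\inf\{\varphi'(\bar z)(d,v)\mid g'(\bar z)(d,v)\in\mathbb R_+(K-g(\bar z))\}.$$

This is a linear program involving finitely many linear forms of $v$. It is feasible by (5.1), and it is bounded below because $\nu(0)=0$. Hence it has a solution $v$.

Put $x_t=\bar x+td$. Lemma 2.1(ii), applied at $(x_t,\bar y+tv)$, gives a constant $a$ and, for small $t$, points $u_t\in G(x_t)$ with

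$$\varrho(x_t,u_t)\le at,\qquad\varphi(x_t,u_t)\le\bar\mu+t\nu(d)+at^2.$$

By Lemma 2.1(i), every $y\in G(x_t)$ with $\varrho(x_t,y)\le(a+1)t$ satisfies

$$\varphi(x_t,y)\ge\bar\mu+t\nu(d)-C_1(a+1)^2t^2.\tag{5.4}$$

Suppose that $\mu(x_t)<\bar\mu+t(\nu(d)-2\gamma)$ for some $\gamma>0$ and arbitrarily small $t$. Apply Lemma 2.2 at $(x_t,u_t)$ with $\Delta=\gamma t$ and $\delta=bt^2$, where $b>a+C_1(a+1)^2$. The resulting point lies within $O(t^{2-\theta})=o(t)$ of $u_t$ and violates (5.4). Thus $\mu'(\bar x;d)=\nu(d)$.

*Step 3: nearly optimal points near $\bar y$.* By (5.2), there are $y(x)\in G(x)$ with $y(x)\to\bar y$ as $x\to\bar x$. Let $\Gamma(x)$ be the gap at $(x,y(x))$. We claim that $\Gamma(x)\to0$.

Otherwise $\Gamma(x_k)>\Delta$ for some $x_k\to\bar x$ and a fixed small $\Delta>0$. For a fixed small $\delta>0$, Lemma 2.2 gives $y_k'\in G(x_k)$ close to $\bar y$ with $\varphi(x_k,y_k')\le\bar\mu-\delta+o(1)$. By (5.2), $\operatorname{dist}(y_k',G(\bar x))\to0$. Hence $\mu(\bar x)\le\bar\mu-\delta$, a contradiction.

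Now start from $y(x)$ and apply Lemma 2.2 repeatedly, with $\Delta$ one half and $\delta$ one quarter of the current gap, stopping if the gap vanishes. Each step multiplies the gap by at most $3/4$. The total length of the steps is thus $O(\Gamma(x)^{1-\theta})$, so the lemma remains applicable for $x$ near $\bar x$. Consequently, $\mu(x)$ is approached by feasible points whose distance from $\bar y$ tends to $0$ as $x\to\bar x$.

For $x,x'$ near $\bar x$, (5.2) places these points within $O(\|x-x'\|)$ of $G(x')$. Hence $\mu$ is Lipschitz continuous near $\bar x$.

*Step 4: regularity.* Let $x_k\to\bar x$, $t_k\downarrow0$ and $\beta>\nu(d)$. By Step 3, there are $z_k=(x_k,y_k)\to\bar z$ in $\operatorname{gph}G$ with $\varphi(z_k)\le\mu(x_k)+t_k^2$. Take $w=(d,v)$ and $\tau$ as in (4.4). Then $\varphi'(\bar z)w\le\beta$, and

$$g(z_k+t_kw)=\Big(1-\frac{t_k}{\tau}\Big)g(z_k)+\frac{t_k}{\tau}\,g_0(\bar z+\tau w)+o(t_k).$$

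The convex combination on the right lies in $K$. By (5.2),

$$\mu(x_k+t_kd)\le\varphi(z_k+t_kw)+o(t_k)\le\mu(x_k)+\beta t_k+o(t_k).$$

Therefore $\mu^\circ(\bar x;d)\le\nu(d)=\mu'(\bar x;d)\le\mu^\circ(\bar x;d)$. □

## 6. Comparisons with some known results

### 6.1. Convex problems

Theorem 4.1 contains the theorem of An and Yen [2] in the same class of spaces, and Example 4.1 shows that the extension is proper. For jointly convex data it adds nothing to their theorem, which our proof applies to the model. The refinements in [3–7] concern convex problems and do not apply to Example 4.1.

### 6.2. Nonconvex problems

Exact formulas for nonconvex problems are known under conditions such as an upper Lipschitzian selection [1,14], nearly optimal solutions moving at a prescribed rate [12, Section 4.3], or full stability [15]. Given a convex model of order $r$, a selection of size $o(t^{1/r})$ suffices by a direct estimate. Examples 3.1 and 4.2 show that this argument does not extend to larger selections, while Theorem 4.1 handles the critical size $O(t^{1/r})$. Cases (iv) and (v) of Proposition 2.1 assume no selection at all. On the other hand, Theorem 3.2 needs no convex model, so it is not a special case of our results.

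Gol'shtein's theorem (see [12, Section 4.3]) treats programs that are convex in the decision variable. It needs no growth condition, but it assumes differentiable data and compactness of nearly optimal solutions. Corollary 4.1 assumes neither. Gao et al. [16] study a proximally regularized value function for weakly convex data, which is closely related to our $\mu_0$. Lemma 4.1 transfers first-order information from such a function to the unregularized $\mu$.

Differentiability of value functions under Polyak–Łojasiewicz or proximal error bound conditions was obtained by Nouiehed et al. [17] and Kwon et al. [18], for smooth objectives and parameter-independent feasible sets. These are the closest precedents known to us for the use of (2.3). Theorem 4.1 allows nonsmooth, extended-real-valued objectives and moving constraints, and computes subdifferentials that need not be singletons. Under (2.3) and (5.1), Theorem 5.1 turns the upper estimate of Gauvin and Dubeau [19] into an equality involving a single solution, without compactness or uniqueness of multipliers.
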